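# Extracting trusted quantum devices from one untrusted device

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy accumulation and privacy amplification turn a noisy Bell test into ideal random bits. We show that such a test also yields ideal quantum devices. A classical party plays the CHSH game sequentially with one isolated untrusted device and an untrusted quantum server, who may have built the device. After $O(m(\lambda+\log m)^6)$ rounds she can, by classical communication, deliver $m$ BB84 states of her choice to the server. Up to abort, this simulates a perfect source with error $2^{-\lambda}$. From this source we obtain every interactive quantum circuit with polynomial overhead and the same error, up to abort and an unavoidable complex conjugation.

Honest rounds may be noisy with a small constant probability, while the honest server's later computation is assumed noiseless. The test must precede the choice of any secrets, and the device is not reused. As an application, we obtain device-independent weak coin flipping with arbitrarily small bias in this model.

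The main tool is a sampling theorem: if a state is dominated by $2^L$ times an ideal state, then a random half of it is exponentially close to a superposition of ideal states with roughly $O(L)$ faulty positions.

## 1 Introduction

Suppose that Alice wants to take part in a quantum protocol, but her only quantum hardware is a box supplied by her opponent Eve. She can keep the box isolated, and she can play a non-local game with the box as one player and Eve as the other. This is the setting of mistrustful device-independent (DI) cryptography. Which protocols can she run securely?

Generalised entropy accumulation [1], which extends [2], gives a first answer. A high score certifies that the outputs of the box have linear min-entropy conditioned on Eve, although Eve takes part in every round. Hashing then gives bits that are exponentially close to ideal, even at constant noise. This solves blind randomness expansion [3], and [1] proposes other mistrustful tasks as further targets. However, an entropy bound says little about which quantum state Eve holds, and many protocols depend on exactly that.

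Self-testing does identify the state, and leads to remote state preparation [4, 5, 6]; see [7] for a computational version. The resulting error is inverse polynomial in the number of rounds. Constant noise is also excluded, because many slightly noisy EPR pairs are far from perfect ones in trace distance.

The closest earlier result is the compiler of Arqand, Kundu and Tan [8]. They bound a Rényi divergence between the real and the ideal state by a small multiple of the number $N$ of prepared states. Informally,

$$\rho^{\rm real}\lesssim 2^{\delta N}\rho^{\rm ideal}. \tag{1.1}$$

This tolerates constant noise and has constant rate. It transfers bounds on events whose ideal probability is exponentially small in $N$. It does not transfer a cheating probability close to $1/2$, and it does not give a simulation. Simulation security is known for classical functionalities, assuming quantum-secure one-way functions [9].

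**Main result.** We provide a counterpart of privacy amplification for quantum states, which converts (1.1) into closeness in trace distance.

Throughout, Alice is classical and has private randomness. Her device is finite-dimensional but otherwise arbitrary, communicates only with her, and is used sequentially. It is used only in a set-up phase, which precedes the choice of her secrets. Everything outside her laboratory is called Eve, or *the server* when it is honest. The honest server shares EPR pairs with the device. Each honest round is noisy independently with probability at most $\nu$, and the server's later operations are noiseless. *Realising* a machine means simulating it up to abort (Definition 2.1).

**Theorem 1.1.** There is a constant $\nu>0$ such that, in this model, Alice can realise a perfect source of $m$ adaptively chosen BB84 states with error $2^{-\lambda}$. She uses the device $O(m(\lambda+\log m)^6)$ times, each time with one input bit and one output bit.

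**Theorem 1.2.** In the same model, let $\mathcal T$ be any interactive quantum circuit, with classical inputs and outputs for Alice and quantum communication with the outside. With error $2^{-\lambda}$ and cost $\mathrm{poly}(|\mathcal T|,\lambda)$, Alice can realise the machine that acts as $\mathcal T$ or as its complex conjugate, the choice being made at the start by the outside.

The conjugation cannot be removed, since conjugating the device and the server changes nothing that Alice sees. It does not affect the best probability with which Eve can cause a given classical event. Neither theorem uses a computational assumption.

**Proof sketch.** We treat each of Alice's classical records as the result of measuring a quantum register. A record is ideal when that register lies in a certain two-dimensional subspace, and the orthogonal complement is a *fault*. The proof has four steps.

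1. The CHSH test implies a form of (1.1). This step is close to [8], and we give a short direct proof of the form we need.
2. Domination alone does not give few faults. A device with memory can use its last output to leak a parity of all earlier records. We prove that after a random half of the records is discarded, it does give few faults (Theorem 3.1). The proof runs Newton's iteration for the square root on purifications, discarding a few fresh positions in each step.
3. Two small gadgets remove Eve's faults, which occur in superposition, together with the honest noise. This proves Theorem 1.1.
4. BB84 states give a source of cubic phase states, and these support authenticated measurement-based computation. This proves Theorem 1.2.

Step 2 is the main new ingredient. It is related in spirit to presampling [10] and entropy sampling [11, 12]. Its conclusion has the almost-i.i.d. form of [13], and it uses sampling in superposition as in [14].

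In step 3, the fusion gadget is due to [15]. It was used against stochastic leakage in [16], where coherent leakage is left open. Our second gadget adapts the argument of Shor and Preskill [17]. Step 4 uses ideas from measurement-only computation [18], trap codes [19, 20] and hypergraph states [21].

**Sample application: coin flipping.** With trusted devices, weak coin flipping is possible with arbitrarily small bias [22, 23]. DI protocols have been designed and analysed individually [24, 25, 26], and to our knowledge none reaches arbitrarily small bias. Theorem 1.2 gives such a protocol, with one isolated device per party and an untrusted server (Section 6).

**Future work.** Our value of $\nu$ is very small, and we have not tried to optimise it. It is open whether Theorem 1.1 holds at a constant rate. Our simulators are efficient only when given a quantum advice state that depends on the attack, and it would be interesting to remove this advice.

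## 2 Preliminaries

### 2.1 Notation and security definition

All spaces are finite-dimensional and $\log$ is to base 2. For a vector $|\varphi\rangle$ we write $\varphi=|\varphi\rangle\langle\varphi|$.

The Bures distance $\beta(\rho,\sigma)$ of two positive operators is the least Euclidean distance between purifications of them. It is a metric, does not increase under channels, and satisfies

$$\|\rho-\sigma\|_1\le(\sqrt{\operatorname{Tr}\rho}+\sqrt{\operatorname{Tr}\sigma})\,\beta(\rho,\sigma).$$

A *machine* is an interactive quantum process with a classical interface to its user and a quantum interface to the outside. A protocol for Alice consists of a set-up phase, which takes no input, and an online phase.

**Definition 2.1.** A protocol *realises* a machine $\mathcal T$ with error $\varepsilon$ if the following hold.

- *Completeness.* With an honest, $\nu$-noisy device, Alice and the honest server together can be distinguished from $\mathcal T$ with advantage at most $\varepsilon$.
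- *Soundness.* Consider a distinguisher that receives Eve's system at the end of the set-up and then plays both Eve and the user. For every device and every behaviour of Eve in the set-up, there is a simulator such that no distinguisher can tell the protocol from $\mathcal T$ with the simulator, with advantage above $\varepsilon$. The simulator starts from a fixed state, part of which it hands over as Eve's system. It uses only the outside interface of $\mathcal T$, and may make $\mathcal T$ abort at any time.

The fixed state depends on the attack, which is why secrets should be drawn after the set-up. Apart from preparing this state, all our simulators are efficient.

A simulator can be counted as part of Eve. Realisations can therefore be chained, and their errors add. For the same reason, several honest parties can each replace their own machine, provided that their set-ups run one after another.

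### 2.2 Faults

Fix a finite alphabet $G$ and a subspace $\mathcal Q\subseteq\mathbb C^G$. Let $I$ be a set of *positions*, and let $F$ be an auxiliary system. For $u,v\in(\mathbb C^G)^{\otimes I}\otimes E\otimes F$, define

$$[u,v]=\sum_{g\in G^I}|g\rangle\langle g|\otimes\operatorname{Tr}_F\big(\langle g|u\rangle\langle v|g\rangle\big),\qquad [v]=[v,v].$$

Then $[v]$ is a positive classical-quantum (cq) operator, and $\beta([u],[v])\le\|u-v\|$. We write $\rho_S$ for the marginal of a cq-operator on $E$ and the positions in $S$. Discarding a position amounts to moving it into $F$.

Every vector has an orthogonal decomposition $v=\sum_{B\subseteq I}v_B$, where $v_B$ lies in $\mathcal Q^\perp$ at the positions in $B$ and in $\mathcal Q$ elsewhere. We say that $v$ has *at most $r$ faults* if $v_B=0$ whenever $|B|>r$.

A cq-operator is *ideal* if it equals $[v]$ for a fault-free $v$. Ideal operators form a convex cone that is closed under completely positive maps on $E$.

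**Lemma 2.2.** Let $\rho$ be a cq-operator with $a[v]\le\rho\le b[v]$, where $0<a\le b$. Then $\rho=[Mv,v]=[M^{1/2}v]$ for an operator $M=\sum_g|g\rangle\langle g|\otimes M_g$ such that $M_g$ acts on $F$ and $a\le M\le b$.

*Proof.* Let $\rho_g$ and $\sigma_g$ be the blocks of $\rho$ and $[v]$. Use the Schmidt bases of $\langle g|v\rangle$ to identify the support of $\sigma_g$ with a subspace of $F$. On this subspace let $M_g$ be the transpose of $\sigma_g^{-1/2}\rho_g\sigma_g^{-1/2}$, and on its complement let $M_g=a$. ∎

### 2.3 Phase states

Let $G$ be a finite abelian group, and let $\mathcal W=\{\chi_u:u\in\mathbb F_2^d\}$ be a set of $2^d$ distinct characters. Put

$$|\varphi_g\rangle=2^{-d/2}\sum_u\chi_u(g)|u\rangle,\qquad Z(g)=\sum_u\chi_u(g)|u\rangle\langle u|.$$

We call this a *phase family* if two conditions hold.

- **(P1)** For each $s\in\mathbb F_2^d$ there is a bijection $g\mapsto g^s$ with $X^s|\varphi_g\rangle\propto|\varphi_{g^s}\rangle$.
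- **(P2)** For every non-trivial character $\chi$ we have $|\mathcal W\cap\chi\mathcal W|\le2$.

We need two examples.

*BB84 states.* Take $G=\mathbb Z_4$, $d=1$ and $\chi_u(z)=i^{uz}$. Write $z=x+2a$ with bits $x,a$, and put $O_0=X$ and $O_1=Y$. Then $|\varphi_z\rangle$ is the eigenvector of $O_x$ with eigenvalue $(-1)^a$.

*Cubic phase states.* Let $G$ consist of the multilinear polynomials of degree at most 3 in $d$ variables over $\mathbb F_2$. Take $\chi_u(g)=(-1)^{g(u)}$ and $g^s(u)=g(u+s)$. A product of three affine functions can separate any point from three others. Hence $\chi_u\chi_{u'}$ determines $\{u,u'\}$ when $u\ne u'$, which gives (P2).

For a character $\chi$ let $|\chi\rangle=|G|^{-1/2}\sum_g\chi(g)|g\rangle$. For a phase family, we take $\mathcal Q$ to be the range of the isometry $\iota:|u\rangle\mapsto|\chi_u\rangle$. Equivalently, $\mathcal Q$ consists of the vectors $\sum_g\langle\zeta|\varphi_g\rangle|g\rangle$. We have

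$$\iota^\dagger|g\rangle\langle g|\iota=\frac{2^d}{|G|}\,\varphi_g^{\mathsf T}. \tag{2.1}$$

By Stinespring's theorem, $\sum_{g\in G^I}|g\rangle\langle g|\otimes\Lambda(\bigotimes_j\varphi_{g_j})$ is ideal for every completely positive $\Lambda$.

Suppose Alice knows $g$ and the server holds $\varphi_g$. To *deliver* a chosen state $\varphi_w$, she picks $s$ uniformly and announces $s$ and $c=w-g^s$. The server applies $V=Z(c)X^s$.

**Lemma 2.3.** Suppose that the accepting branch of a set-up leaves Alice's records $g_1,\dots,g_m$ and Eve's system within trace norm $\varepsilon$ of an ideal operator. Then delivery is sound, with error $\varepsilon$, for a source of $m$ adaptively chosen states of the family.

*Proof.* Rescale the ideal operator so that its trace is the acceptance probability. The trace norm error is now at most $2\varepsilon$, so replacing the real operator by the ideal one costs advantage at most $\varepsilon$. The simulator reproduces the aborting branch exactly.

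In the ideal operator, $g_j$ arises by measuring a $d$-qubit register $R_j$ with the POVM (2.1). During delivery of $\varphi_w$, the announcement $(s,c)$ therefore corresponds to the POVM element $|G|^{-1}(V^\dagger\varphi_wV)^{\mathsf T}$ on $R_j$.

The simulator prepares the state on $R_1\dots R_mE$ and keeps the registers $R_j$. On receiving the $j$-th state from the source, it measures $R_j$ together with that state, using the elements

$$\frac{2^d}{|G|}(1\otimes V)\,\Phi\,(1\otimes V^\dagger),$$

where $\Phi$ is the standard maximally entangled state. These sum to the identity, because averaging over $V$ is completely depolarising. On input $\varphi_w$ they induce exactly the POVM elements on $R_j$ found above. The simulator announces the outcome. ∎

## 3 From domination to few faults

In this section $G$ and $\mathcal Q$ are arbitrary. Our goal is the following theorem.

**Theorem 3.1.** There is a universal constant $C$ with the following property. Let $L\ge0$ and $\lambda\ge2$. Let $\rho$ be a positive cq-operator with $\operatorname{Tr}\rho\le1$, and suppose that $\rho\le\sigma$ for an ideal $\sigma$ with $\operatorname{Tr}\sigma\le2^L$. Then for every set $S$ of positions there is a vector $v^S$ on these positions, of norm at most 1 and with at most

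$$C\big(L+\lambda\log^4(L+\lambda)\big)$$

faults, such that $\mathbb E_S\,\beta(\rho_S,[v^S])\le2^{-\lambda}$ for uniformly random $S$.

Call $\rho$ *$(r,\ell)$-regular* if $e^{-\ell}[v]\le\rho\le e^{\ell}[v]$ for some $v$ with at most $r$ faults. We start with $r=0$ and large $\ell$, and want to reach $\ell\approx0$. The next lemma reduces $\ell$ at the speed of the scaled Newton iteration for matrix square roots [27].

**Lemma 3.2.** Let $\rho$ be $(r,\ell)$-regular on positions $I$, and let $k>0$ and $q\in(0,1)$. Form $I'$ by discarding each position independently with probability $q$. Then there are $(r',\ell')$-regular operators $\rho'$ on $I'$ such that

$$\sqrt{r'}=\sqrt r+\sqrt{8k/q},\qquad \ell'=\ln\cosh(\ell/2),\qquad \mathbb E\,\beta(\rho_{I'},\rho')\le3e^{3\ell/2-k}\sqrt{\operatorname{Tr}\rho}.$$

*Proof.* By Lemma 2.2, $\rho=[M^{1/2}v]$, where $v$ has at most $r$ faults and $e^{-\ell}\le M\le e^\ell$. In particular $\|v\|\le e^{\ell/2}\sqrt{\operatorname{Tr}\rho}$.

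*Sampling.* Define $s$ by $\sqrt s=\sqrt{qr}+\sqrt{2k}$, so that $\sqrt{qr'}=\sqrt s+\sqrt{2k}$. Let $\Pi$ project onto at most $s$ faults in $I\setminus I'$, and let $\Pi'$ project onto at most $r'$ faults in $I'$.

For a binomial variable with mean $\mu$, the Chernoff bound for the tail beyond $s$, on either side, is

$$e^{-(s\ln(s/\mu)-s+\mu)}\le e^{-(\sqrt s-\sqrt\mu)^2}.$$

So a set of size at most $r$ loses more than $s$ elements with probability at most $e^{-2k}$. A set of size above $r'$ loses at most $s$ elements with probability at most $e^{-2k}$. Applying this to each fault component and using Jensen's inequality, we get

$$\mathbb E\|(1-\Pi)v\|\le e^{-k}\|v\|,\qquad \mathbb E\|(1-\Pi')\Pi y\|\le e^{-k}\|y\| \tag{3.1}$$

for every vector $y$ that does not depend on $I'$.

*Newton step.* From now on, brackets refer to the positions $I'$. Then $\Pi$ acts on the auxiliary system, so $[\Pi y,y']=[y,\Pi y']$ and $[\Pi y]\le[y]$. Put

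$$v_1=\Pi v,\qquad \rho_1=[M^{1/2}v_1],\qquad w=\Pi Mv_1,\qquad v_2=\tfrac12(v_1+w).$$

We have $[w,v_1]=[Mv_1,v_1]=\rho_1$. Expanding the brackets gives

$$[v_2]=\rho_1+\tfrac14[v_1-w]\ge\rho_1.$$

On the other hand, $v_2=\Pi\frac{1+M}2v_1$, and $(1+M)^2/4\le\cosh^2(\ell/2)\,M$. Hence

$$[v_2]\le\big[\tfrac{1+M}2v_1\big]\le\cosh^2(\ell/2)\,\rho_1.$$

By Lemma 2.2, $\rho_1=[M'^{1/2}v_2]$ with $e^{-2\ell'}\le M'\le1$. Define $\rho'=[M'^{1/2}\Pi'v_2]$. The vector $e^{-\ell'/2}\Pi'v_2$ shows that $\rho'$ is $(r',\ell')$-regular.

*Error.* We have $\beta(\rho_{I'},\rho_1)\le e^{\ell/2}\|v-v_1\|$, and

$$\beta(\rho_1,\rho')\le\|(1-\Pi')v_2\|\le\big\|(1-\Pi')\Pi\tfrac{1+M}2v\big\|+e^\ell\|v-v_1\|.$$

The vector $\frac{1+M}2v$ does not depend on $I'$. By (3.1), the expected sum of the two errors is at most $3e^{\ell-k}\|v\|$. ∎

*Proof of Theorem 3.1.* Let $\varepsilon=2^{-\lambda-2}$ and $\rho_0=\rho+\varepsilon^22^{-L}\sigma$. Then $\beta(\rho,\rho_0)\le\varepsilon$ and $\varepsilon^22^{-L}\sigma\le\rho_0\le2\sigma$. Thus $\rho_0$ is $(0,\ell_0)$-regular with $\ell_0=\frac12\ln(2^{L+1}/\varepsilon^2)=O(L+\lambda)$.

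Set $\ell_{j+1}=\ln\cosh(\ell_j/2)$. Since $\ell_{j+1}\le\min\{\ell_j/2,\ell_j^2/8\}$, we have $\ell_J\le\varepsilon$ for some $J=O(\log(L+\lambda))$. Apply Lemma 3.2 for $j=0,\dots,J-1$, with fresh randomness each time and with

$$q_j=\tfrac1{10}\big(2^{-j/2}+1/J\big),\qquad k_j=\tfrac32\ell_j+\ln(3J/\varepsilon).$$

This gives $(r_j,\ell_j)$-regular operators $\rho_j$ on sets $I_j$. Since $k_j/q_j\le15\,\ell_02^{-j/2}+10J\ln(3J/\varepsilon)$,

$$\sqrt{r_J}=\sum_{j<J}\sqrt{8k_j/q_j}=O\Big(\sqrt{\ell_0}+J^{3/2}\sqrt{\lambda+\log J}\Big).$$

This is the claimed number of faults.

Let $b_j=\mathbb E\,\beta(\rho_{I_j},\rho_j)$. As $\sqrt{\operatorname{Tr}\rho_j}\le1+\beta(\rho_{I_j},\rho_j)$, the lemma gives $1+b_{j+1}\le(1+\varepsilon/J)(1+b_j)$.

Write $\rho_J=[M^{1/2}v]$, where $v$ has at most $r_J$ faults and $e^{-\ell_J}\le M\le e^{\ell_J}$. Then $\beta(\rho_J,[v])\le(e^{\ell_J/2}-1)\sqrt{\operatorname{Tr}\rho_J}\le\varepsilon\sqrt{\operatorname{Tr}\rho_J}$. Altogether,

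$$\mathbb E\,\beta(\rho_{I_J},[v])\le e^{3\varepsilon}-1\le2^{-\lambda}.$$

Positions survive independently with probability at least $1-\sum_jq_j>1/2$. One further discarding step makes this probability exactly $1/2$, and increases neither the error nor the number of faults. For each surviving set $S$, take the best vector among the runs that end in $S$. Scaling it into the unit ball does not increase the distance. ∎

## 4 A perfect source from the CHSH game

We now prove Theorem 1.1. Let $\omega^*=\frac12+\frac{\sqrt2}4$. The two gadgets used in step 4 below are described in Section 4.2.

> **Protocol 1 (set-up).**
> *Parameters:* $m$, a height $h$ and a constant $\eta$. Put $N=4m\cdot35^h$, $\gamma=\eta^3$ and $n=\lceil2N/\gamma\rceil$.
>
> 1. Alice runs up to $n$ rounds, stopping once $N$ have been kept. In each round she inputs a uniform bit $x$ to the device and obtains $a$. With probability $\gamma$ she announces "keep" and records $z=x+2a$. Otherwise she sends Eve a uniform bit $y$ and receives $b$. She then sets $w=1$ if $a\oplus b=xy$, and $w=0$ if not.
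> 2. She aborts unless $N$ rounds were kept and $\sum_{\rm tests}(w-\omega^*)\ge-\eta^2n$.
> 3. She announces a uniformly random ordered list of $N/4$ distinct kept rounds, and erases all other records.
> 4. The following is repeated $h$ times. The list is cut into groups of 35. In each group, seven sets of five positions are fused, and the seven results are combined by the correction gadget.

In a noiseless honest round, the device measures half of an EPR pair with $O_x^{\mathsf T}$. The server stores the other half, or measures it with $(X+(-1)^yY)/\sqrt2$. In a noisy round, the answers and the stored qubit are arbitrary. Which rounds are noisy is independent of Alice's coins.

### 4.1 Domination

**Proposition 4.1.** For every $\delta>0$ there are $\eta,\kappa>0$ such that the following holds for all sufficiently large $N$ and all attacks. The accepting branch after step 2, as an operator on the records $z_1,\dots,z_N$ and Eve's system, is within Bures distance $2^{-\kappa N}$ of a positive cq-operator $\rho$ with $\operatorname{Tr}\rho\le1$ and $\rho\le\sigma$. Here $\sigma$ is ideal and $\operatorname{Tr}\sigma\le2^{\delta N}$.

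*Proof.* We first bring the attack into a normal form. Dilate all operations and pass to the Heisenberg picture. The initial state is then pure. In each round the device $D$ measures one of two $\pm1$-valued observables $A_0,A_1$, which depend on its earlier inputs and outputs. Eve has observables $B_0,B_1$, which depend on the public transcript. She measures $B_y$ in a test round and does nothing in a kept round. Her actual final state is obtained from her system and the transcript by a channel, and channels preserve the claim.

Replace $B_y$ by $B_y\otimes Z$, using an extra qubit in state $|0\rangle$. By Jordan's lemma, in each round we can then write $E=\mathbb C^2\otimes E'$ so that

$$B_0+(-1)^xB_1=2\,O_x\otimes c_x,$$

where $c_0,c_1\ge0$ commute and $c_0^2+c_1^2=1$. This decomposition depends only on the public transcript.

*One round.* Let $P_x=\frac12(1+A_x\otimes O_x)$, a projector on $D\otimes\mathbb C^2$. The winning probability is the expectation of $\omega^*-\Delta$, where

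$$\Delta=\frac{\sqrt2-c_0-c_1}4+\sum_x\frac{c_x}2(1-P_x)\ \ge\ \frac{\sqrt2-1}8\sum_x(1-P_x)\ \ge\ \frac1{20}\sum_x(1-P_x).$$

The first inequality uses $\sum_x(1-P_x)\le2$, $c_0+c_1\le\sqrt2$ and $c_x\le1$.

Let $A_z=\frac12(1+(-1)^aA_x)$. A kept round has Kraus operators $K_z=A_z/\sqrt2$. We split them as $K_z=K_z^0+K_z^1$, where

$$K_z^0=K_zP_xP_{1-x}=\tfrac1{\sqrt2}(A_z\otimes\varphi_z)P_{1-x}.$$

Since $\varphi_zP_{1-x}\varphi_z=\varphi_z/2$, we have $\|K_z^0\|^2\le1/4$. The two terms in $1-P_xP_{1-x}=(1-P_x)+P_x(1-P_{1-x})$ have orthogonal ranges. It follows that $\|K_z^1\|\le1$ and

$$\sum_zK_z^{1\dagger}K_z^1\le\sum_x(1-P_x)\le20\Delta. \tag{4.1}$$

For a positive operator $\xi$ on $DE$, the two norm bounds give

$$\operatorname{Tr}_D(K_z^0\xi K_z^{0\dagger})\le\tfrac14\,\varphi_z\otimes\xi_{E'},\qquad \operatorname{Tr}_D(K_z^1\xi K_z^{1\dagger})\le16\cdot\tfrac14\cdot\tfrac{1_{\mathbb C^2}}2\otimes\xi_{E'}. \tag{4.2}$$

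The first uses that the range of $K_z^0$ lies in $D\otimes|\varphi_z\rangle$. The second uses that $\zeta\le2\cdot1_{\mathbb C^2}\otimes\zeta_{E'}$ for positive $\zeta$ on $E$.

*Truncation.* Let $\Psi(t)$ be the vector of the accepting branch when each $K_z$ is replaced by $K_z(t)=K_z^0+tK_z^1$. We put the public transcript in $E$, and the device and a copy of the whole history in $F$. The real operator is $[\Psi(1)]$. We can expand $\Psi(t)=\sum_{B\subseteq\{1,\dots,N\}}t^{|B|}\Psi^B$, where $B$ lists the kept rounds in which $K^1$ is used.

Let $t$ be complex with $|t|=2$. Since $K_z(t)=K_z+(t-1)K_z^1$, (4.1) gives, for $\eta\le1$,

$$\sum_zK_z(t)^\dagger K_z(t)\le1+\eta+(1+1/\eta)\cdot9\cdot20\Delta\le1+\eta+360\Delta/\eta.$$

Put $\mu=720\eta^2$, and take $\eta$ so small that $\mu,\gamma\le1/2$. Weight the squared norm of each history by a factor $1+\mu(w-\omega^*)$ for every test round. Since

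$$\gamma(1+\eta+360\Delta/\eta)+(1-\gamma)(1-\mu\Delta)\le1+\eta^4,$$

each round multiplies the total weighted squared norm by at most $1+\eta^4$.

An accepted history has weight at least $e^{-\mu\eta^2n-\mu^2n}$, because $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$. Therefore $\|\Psi(t)\|^2\le e^r$, where $r=\lceil10^6\eta^4n\rceil$.

By Cauchy's estimate, the coefficient of $t^j$ has norm at most $2^{-j}e^{r/2}$. So $\Psi'=\sum_{|B|\le r}\Psi^B$ satisfies

$$\|\Psi(1)-\Psi'\|\le2^{-r}e^{r/2}\le2^{-r/4}.$$

*Comparison with an ideal operator.* Fix $B$ and consider the following experiment, which involves no device. Test rounds act on Eve as before. In the $j$-th kept round, $z_j$ is uniform and Eve's factor $\mathbb C^2$ is replaced. The replacement is $\varphi_{z_j}$ if $j\notin B$, and the maximally mixed state if $j\in B$. Let $\sigma^B$ be the branch in which $N$ rounds are kept. It is ideal and has trace at most 1.

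We claim that $[\Psi^B]\le16^{|B|}\sigma^B$. Dropping the condition on the score only increases the left side. In a test round, summing over the device's input and output leaves only Eve's measurement. In a kept round we use (4.2), whose right sides are completely positive maps of $\xi_E$ that do not depend on the device's history. The claim follows by induction over the rounds.

For $r\le N/2$ there are $K\le2^{Nh_2(r/N)}$ sets with $|B|\le r$, where $h_2$ is the binary entropy. By Cauchy–Schwarz,

$$[\Psi']\le K16^r\sum_{|B|\le r}\sigma^B=:\sigma,\qquad \operatorname{Tr}\sigma\le K^216^r.$$

As $r/N\to2\cdot10^6\eta$, the trace is at most $2^{\delta N}$ for small $\eta$ and large $N$. Scale $\Psi'$ into the unit ball, and let $\rho$ be the resulting operator. ∎

### 4.2 Two gadgets

A *gadget* acts on $k$ positions with values $\mathbf g=(g_1,\dots,g_k)$. Alice announces a function $c$ of $\mathbf g$, Eve replies with $s$, and Alice replaces $\mathbf g$ by one value $f_s(\mathbf g)$.

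Let $\Pi_c$ project onto the strings consistent with $c$. The gadget *tolerates $t$ faults* if for all $c,s$ there is an isometry $U_{c,s}$ from the range of $\Pi_c$ to $\mathbb C^G\otimes F'$ such that:

- **(a)** it maps $|\mathbf g\rangle$ into $|f_s(\mathbf g)\rangle\otimes F'$;
- **(b)** $U_{c,s}\Pi_c$ maps vectors with at most $t$ faults into $\mathcal Q\otimes F'$.

Let $W_{s|c}$ be Eve's dilated operation when she hears $c$ and replies $s$. Consider the isometry

$$v\mapsto\sum_{c,s}|c,s\rangle_E\,|c,s\rangle_F\otimes(U_{c,s}\Pi_c\otimes W_{s|c})\,v, \tag{4.3}$$

with $F'$ included in $F$. By (a), it changes $[v]$ exactly as running the gadget does. By (b), it sends a component with at most $t$ faults among the inputs to one with no fault at the output. It leaves the other positions alone. All this holds whether or not Eve replies truthfully.

In an honest run, call a position *clean* if the server holds exactly $\varphi_g$, where $g$ is Alice's value.

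**Fusion.** Alice announces nothing. The server measures the differences $s_j=u_j+u_1$ between the computational basis labels of its $k$ states, and reports them. It then uncomputes all registers but the first. Alice sets $g=\sum_jg_j^{s_j}$. If the inputs are clean, the remaining state is proportional to $\sum_u\prod_j\chi_{u+s_j}(g_j)|u\rangle$, so by (P1) the output is clean.

**Lemma 4.2.** For any phase family, fusion of $k>4t$ positions tolerates $t$ faults.

*Proof.* For a shift $s$, define phases by $\theta(g)|\varphi_g\rangle=X^s|\varphi_{g^s}\rangle$. The unitary $|g\rangle\mapsto\theta(g)|g^s\rangle$ sends $\sum_g\langle\zeta|\varphi_g\rangle|g\rangle$ to $\sum_g\langle\zeta|X^s|\varphi_g\rangle|g\rangle$, so it preserves $\mathcal Q$. After applying such a unitary at each position, we may assume that Alice computes $\sum_jg_j$.

The character group acts on tuples $\xi=(\xi_1,\dots,\xi_k)$ of characters by simultaneous multiplication. Call a tuple *admissible* if at most $t$ of its entries lie outside $\mathcal W$. We claim that each orbit has an index $j$ such that $\xi_j\in\mathcal W$ for every admissible $\xi$ in the orbit.

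This is clear if the orbit has at most one admissible tuple. Otherwise, let $\xi$ and $\chi\xi$ be admissible with $\chi\ne1$. At least $k-2t$ entries of $\xi$ lie in $\mathcal W\cap\chi^{-1}\mathcal W$. By (P2), some value occurs at least $(k-2t)/2>t$ times. Let $j$ be an index with this value. In every tuple of the orbit the $j$-th entry occurs more than $t$ times, so it lies in $\mathcal W$ if the tuple is admissible. This proves the claim.

Using the index chosen for each orbit, define

$$U|\xi_1\rangle\cdots|\xi_k\rangle=|\xi_j\rangle\,|\text{orbit of }\xi\rangle.$$

This is an isometry satisfying (b). For every $\chi$, it intertwines multiplication by $\chi(\sum_ig_i)$ with multiplication by $\chi(g)$ on the output. It therefore respects the joint eigenspaces of these operators, which is (a). ∎

**Correction.** This gadget acts on seven BB84 positions with values $z_j=x_j+2a_j$. Alice announces $c_j=x_j\oplus x_1$ for every $j$. For $p\in\mathbb F_2^7$ put

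$$O_x(p)=\bigotimes_j(O_{x\oplus c_j})^{p_j}.$$

The observables $O_0(p)$ and $O_1(p')$ commute if $p\cdot p'$ is even, and anticommute otherwise.

Let $\Gamma$ be the $3\times7$ parity-check matrix of the Hamming code. Its rows have even weights and even overlaps. Hence the six *checks* $O_x(p)$, with $p$ a row of $\Gamma$, commute with each other and with the anticommuting pair $O_0(\mathbf 1),O_1(\mathbf 1)$.

The server measures the checks and reports the syndromes $s_0,s_1\in\mathbb F_2^3$. It keeps the qubit whose $X$ and $Y$ operators are $O_0(\mathbf 1)$ and $O_1(\mathbf 1)$. Alice sets $x=x_1$ and $a=\bigoplus_ja_j$, and flips $a$ if $\Gamma\mathbf a\ne s_x$. Her new value is $x+2a$.

**Lemma 4.3.** The correction gadget tolerates 0 faults. In an honest run, its output is clean if at least six inputs are clean.

*Proof.* For the second claim, expand the one possibly unclean qubit in the eigenbasis of its observable $O_{x_j}$. In one component, $s_x=\Gamma\mathbf a$ and $O_x(\mathbf 1)$ has eigenvalue $(-1)^{\sum_ja_j}$. In the other, both the syndrome and the eigenvalue change, since $\Gamma$ has no zero column. Alice's value is right in both cases. The remaining checks commute with these observables.

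For the first claim, fix $c$ and $s$. Let $\tilde O_x$ be the transpose of the product of $O_x(\mathbf 1)$ with the observable that equals $-1$ exactly when the three $x$-checks disagree with $s_x$. Then $\tilde O_0$ and $\tilde O_1$ are anticommuting $\pm1$-valued observables. So there is a unitary $R$ onto $\mathbb C^2\otimes\mathbb C^{64}$ with $R\tilde O_xR^\dagger=O_x^{\mathsf T}\otimes1$.

Let $\Pi_{c,z}$ project onto the strings with announcement $c$ and output $z=x+2a$. By (2.1), every seven-qubit vector $\zeta$ satisfies

$$\|\Pi_{c,z}\,\iota^{\otimes7}\zeta\|^2=2^{-7}\Big\langle\zeta\Big|\frac{1+(-1)^a\tilde O_x}2\Big|\zeta\Big\rangle=2^{-6}\,\|(\langle z|\iota\otimes1)R\zeta\|^2.$$

Thus $\Pi_{c,z}\iota^{\otimes7}\zeta\mapsto2^{-3}(|z\rangle\langle z|\iota\otimes1)R\zeta$ is well defined and isometric. Extend it to an isometry from the range of $\Pi_{c,z}$ into $|z\rangle\otimes F'$, and take the direct sum over $z$. The result satisfies (a). It sends $\Pi_c\iota^{\otimes7}\zeta$ to $2^{-3}(\iota\otimes1)R\zeta$, which gives (b). ∎

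### 4.3 Proof of Theorem 1.1

Consider a group of 35 positions in step 4. If at most one input is faulty, all seven fusions have fault-free outputs, and so does the correction gadget. If at most one input is unclean in an honest run, at most one fusion has an unclean output, and the final output is clean.

Given a marked set of slots in the list, mark each group that contains at least two marked slots, and repeat this on every level. Call the set *sparse* if none of the $m$ final positions is marked.

Put $p=1/1190$. Suppose a random set contains any $j$ given slots with probability at most $p^j$. A marked final position is witnessed by a binary subtree with $2^h$ marked leaves. There are $\binom{35}2^{2^h-1}=595^{2^h-1}$ such subtrees for each final position. Hence

$$\Pr[\text{not sparse}]\le m\,2^{-2^h}. \tag{4.4}$$

Let $C$ be the constant of Theorem 3.1, and put $\delta=1/(10^4C)$. Take $\eta$ and $\kappa$ from Proposition 4.1, and set $\nu=\min\{p,\eta^2/2\}$. Let $h$ be least with $2^h\ge C_1(\lambda+\log m)$, where $\lambda\ge1$ and $C_1$ is a large constant. Since $35<2^6$, we have $n=O(m(\lambda+\log m)^6)$.

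*Completeness.* Each round contributes at least $-\nu$ to the score in conditional expectation. By the Azuma and Chernoff bounds, Alice aborts with probability $2^{-\Omega(N)}$. The noisy slots satisfy the hypothesis of (4.4). If they form a sparse set, all outputs are clean and delivery is exact.

*Soundness.* Replace the accepting branch after step 2 by the operator $\rho$ of Proposition 4.1. Apply Theorem 3.1 with $L=\delta N$ and with $2^h$ in place of $\lambda$. Since $2^h\le N^{1/5}$, the vectors $v^S$ have at most $pN/4$ faults when $C_1$ is large.

We may generate Alice's list by first drawing $S$ uniformly and then drawing the list uniformly inside $S$. This is possible unless $|S|<N/4$, which has probability at most $e^{-N/8}$.

For fixed $S$ and any fault set of $v^S$, any $j$ given slots are all faulty with probability at most $p^j$. Remove from $v^S$ the components whose faulty slots are not sparse. By orthogonality and (4.4), the removed part has expected squared norm at most $m2^{-2^h}$.

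Move the unlisted positions into $F$. The isometries (4.3) do not depend on the fault set, so by linearity they send the remaining vector to a fault-free one. Averaging over $S$ and the list, the final accepting branch is within trace norm

$$O\Big(2^{-\kappa N}+2^{-2^h}+e^{-N/8}+\sqrt{m2^{-2^h}}\Big)$$

of an ideal operator. For large $C_1$, this and the completeness error are at most $2^{-\lambda}$. Lemma 2.3 finishes the proof. ∎

## 5 Realising arbitrary circuits

An *interactive quantum circuit* $\mathcal T$ is a fixed sequence of $|\mathcal T|$ operations of the following kinds:

- preparing $|+\rangle$, or measuring in the computational basis;
- applying $H$, CZ, CCZ or controlled-$S$;
- applying a classically controlled $X$ or $Z$;
- exchanging a qubit with the outside;
- a randomised classical gate, or exchanging a bit with the user or the outside.

The gate set is universal [28]. We prove Theorem 1.2 by building three intermediate machines.

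### 5.1 Measurements and cubic phase states

A *measurement box* receives batches of qubits from the outside. It measures each qubit in the $X$ or $Z$ basis, as the user secretly chooses, and gives the outcomes to the user.

**Lemma 5.1.** A BB84 source realises a measurement box exactly.

*Proof.* After a fixed rotation by the server, the source emits states $H^x|a\rangle$. To measure a qubit in basis $x$, Alice sends $H^x|a\rangle$ with uniform $a$. The server measures $Z\otimes Z$ and $X\otimes X$ on the two qubits and reports bits $e_0,e_1$. Alice's outcome is $a\oplus e_x$, which is correct for an honest server.

Alice does not use $a$ again until the replies for the whole batch have arrived. She could therefore send half of an EPR pair and measure her half afterwards. Accordingly, the simulator sends half of an EPR pair, applies $X^{e_0}Z^{e_1}$ to the other half, and submits that half to the box. ∎

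**Lemma 5.2.** A measurement box realises a source of one $d$-qubit cubic phase state, with error $2^{-\lambda}$ and cost $\mathrm{poly}(d,\lambda)$.

*Proof.* Identify $\mathbb C^G$ with one qubit per monomial, so that $\{|\chi\rangle\}$ is the $Z$ basis and $\{|g\rangle\}$ is the $X$ basis. Then $\chi_u$ is the list of values of all monomials at $u$.

During the set-up, the server prepares $k$ copies of $2^{-d/2}\sum_u|u\rangle|\chi_u\rangle$ and submits the second registers as one batch. Alice tests each register independently with probability $1/2$, by measuring it in the $Z$ basis and checking that the outcome lies in $\mathcal W$. She measures the others in the $X$ basis. An outcome $g$ leaves the honest server with $\varphi_g$.

Alice aborts if a test fails or if fewer than $k/4$ registers are untested. Otherwise she announces the untested positions, and they are fused into one. An honest run aborts with probability at most $e^{-k/8}$.

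For soundness, let $v=\sum_Bv_B$ purify the submitted registers and Eve's system. It does not depend on which registers are tested. Passing the tests removes exactly those components for which $B$ contains a tested position. So the surviving components with $|B|\ge k/16$ have expected squared norm at most $2^{-k/16}$.

The other components have fewer than $k/16$ faults on at least $k/4$ positions. By Lemma 4.2, fusion makes them fault-free. The accepting branch is thus within trace norm $2\cdot2^{-k/32}$ of an ideal operator. Take $k=O(\lambda)$ and apply Lemma 2.3. ∎

### 5.2 Keeping qubits at the server

Fix a cubic phase state, with its qubits divided into *inner* and *outer* ones. The associated *resource machine* prepares this state and sends the outer qubits to the outside. It then measures the inner qubits in a fixed order, in $X$ or $Z$ bases that the user chooses adaptively.

**Lemma 5.3.** A source of one cubic phase state and a measurement box together realise any resource machine, with error $2^{-\lambda}$ and polynomial cost.

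*Proof.* Let $q=2t+1$. Each inner qubit is turned into a *block* as follows.

1. Encode it in Shor's code with $q$ rows of length $q$. Up to normalisation,
$$|b\rangle\mapsto\sum_{y_1\oplus\dots\oplus y_q=b}|y_1\rangle^{\otimes q}\cdots|y_q\rangle^{\otimes q}.$$
2. Apply $H$ to all but the first qubit of each row.
3. Place each code qubit in a four-qubit *cell*, together with the traps $|+\rangle$ and $\mathrm{CZ}|{+}{+}\rangle$.
4. Permute each cell uniformly and independently, and apply a uniformly random Pauli operator, the *pad*, to the block.

The result is again a cubic phase state. Indeed, steps 1 and 2 replace a variable by $\sum_iy_i$ and add quadratic terms. Step 3 adds quadratic terms, and step 4 permutes and shifts variables and adds linear terms.

Alice sends this state using the source. When she wants to measure an inner qubit, the server submits its block as one batch. She measures the traps with $X$ and $X\otimes Z$, corrects for the pad, and aborts if any trap gives $-1$. She measures the code qubits in the desired basis, exchanging $X$ and $Z$ where step 2 requires it.

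After correcting for the pad, she decodes $Z$ as the parity of the row majorities, and $X$ as the majority of the row parities. Both rules give the logical measurement despite Pauli errors on up to $t$ code qubits. Completeness is immediate.

For soundness, note that sending a padded block is equivalent to teleporting it and withholding the correction. So Alice may instead send halves of EPR pairs, and postpone her teleportation measurement until the block is returned. She then corrects the returned register and forgets the outcome.

We now use a standard property of teleportation [29]. If her halves and the returned register are in the Bell state labelled by a Pauli operator $e$, this procedure applies $e$ to the block. It does so with a sign, which records whether $e$ commutes with the correction. Averaging over the correction removes all cross terms between different $e$. The procedure is therefore the same channel as measuring $e$ and applying it to the block.

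The simulator supplies the EPR pairs, forwards the outer qubits, and measures $e$ whenever a block is returned. It draws the cell permutations itself, and aborts if $e$ would flip a trap. Otherwise it lets the resource machine proceed. In the equivalent description of the real protocol, the permutations of a block are likewise independent of $e$ and of all earlier events. The two experiments therefore differ only if some $e$ affects more than $t$ cells and flips no trap.

Consider an affected cell. If $e$ has a $Y$ or $Z$ there, that qubit is the $|+\rangle$ trap with probability $1/4$. Otherwise $e$ has only $X$ errors there, and a given affected qubit is the $Z$-measured member of the pair with probability $1/4$. In either case a trap is then flipped. The cells are independent, so each block contributes error at most $(3/4)^t$. For $d$ inner qubits, $t=O(\lambda+\log d)$ suffices. ∎

### 5.3 Proof of Theorem 1.2

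*Removing complex gates.* Let the circuit receive one extra qubit at the start, which it never releases. Replace each controlled-$S$ by a doubly controlled $ZX=iY$ on that qubit. This gate is a product of CCZ and $H$ gates.

Every operation, taken as a whole, commutes with $Y$ on the extra qubit. A simulator may therefore measure $Y$ at the start. For the outcome $+1$ the circuit acts as $\mathcal T$, and for $-1$ it acts as the complex conjugate.

*Removing quantum messages.* Let the circuit begin by preparing one pair $\mathrm{CZ}|{+}{+}\rangle$ for each qubit that it will send or receive, and sending out one half of each pair. All later quantum communication is done by teleportation. A simulator can perform the circuit's part of these teleportations itself, so this realises the previous circuit exactly.

*Reduction to a resource machine.* Represent each wire by a current qubit, which holds the wire's state up to a Pauli operator known to Alice. Fresh qubits start in $|+\rangle$. Classically controlled Pauli gates only update Alice's record. CZ gates and $Z$ measurements act on the current qubits. The two remaining gates are implemented as follows.

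- For $H$, apply CZ between the current qubit and a fresh one, and measure the old qubit in the $X$ basis. The state moves to the fresh qubit and undergoes $H$, up to a known Pauli operator.
- For CCZ, apply the gate to the three current qubits. Commuting it past the known Pauli operators leaves unwanted CZ gates on known pairs. So we follow it by an *optional* CZ on each of the three pairs.

For an optional CZ, join the two qubits by a path of CZ gates through two fresh qubits. Measuring both fresh qubits in the $Z$ basis leaves only $Z$ corrections. Measuring both in the $X$ basis, with outcomes $o,o'$, multiplies $|u,u'\rangle$ by a constant times

$$\sum_{y,y'}(-1)^{uy+yy'+y'u'+oy+o'y'}=2(-1)^{(u+o)(u'+o')}.$$

This is CZ up to $Z$ corrections.

All physical gates in this description are CZ or CCZ. They do not depend on any outcome or input, and they act on qubits that have not yet been measured. They can therefore all be applied at the start, producing a fixed cubic phase state. Its outer qubits are the halves that are sent out. What remains is a resource machine and Alice's private classical computation.

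Chaining Theorem 1.1 with Lemmas 5.1–5.3, each with security parameter $\lambda+2$, proves the theorem. ∎

## 6 Sample applications

### 6.1 Transferring security bounds

**Corollary 6.1.** Consider an experiment in which one honest party runs an interactive quantum circuit $\mathcal T$. Suppose that no adversary can cause a certain classical event with probability above $p$. Replace $\mathcal T$ by the protocol of Theorem 1.2, with the set-up run before the experiment begins. Then no adversary can cause the event, without an abort, with probability above $p+2^{-\lambda}$.

The same holds if the adversaries in both experiments are restricted to polynomial-size circuits with quantum advice.

*Proof.* The real adversary together with the simulator is an adversary against $\mathcal T$ or its conjugate. Whenever it would order an abort, let it continue arbitrarily instead. In the conjugate case, conjugate its state and all its later operations. This gives an adversary against $\mathcal T$ with the same classical statistics. The simulator's initial state serves as advice, and the rest of the simulator is efficient. ∎

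Unlike a bound derived from (1.1), this is informative for every $p$, including $p$ close to $1/2$.

### 6.2 Coin flipping

We use two results for trusted devices, each valid for every $\varepsilon>0$. In both protocols, two honest parties obtain a common uniform bit.

- There is a *weak* coin flipping protocol, in which the parties prefer opposite outcomes, and neither can make the other output the cheater's preferred outcome with probability above $1/2+\varepsilon$ [22, 23].
- There is a *strong* coin flipping protocol, in which neither party can make the other output a given bit with probability above $1/\sqrt2+\varepsilon$ [30].

**Corollary 6.2.** Consider two classical parties, each with one isolated untrusted device, who communicate classically with an untrusted quantum server. For every $\varepsilon>0$, they can perform weak coin flipping with cheating probability at most $1/2+\varepsilon$, and strong coin flipping with cheating probability at most $1/\sqrt2+\varepsilon$. These bounds hold even if the cheater built both devices and controls the server. In an honest run with $\nu$-noisy rounds and otherwise noiseless server, the outputs are $\varepsilon$-close to a common uniform bit.

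*Proof.* Take the trusted protocol with parameter $\varepsilon/4$, and approximate each party by an interactive circuit to within $\varepsilon/4$. Apply Theorem 1.2 to both circuits with $2^{-\lambda}\le\varepsilon/4$, running the two set-ups first. The honest server selects the unconjugated circuits and passes the quantum messages between them. In weak coin flipping, a party who aborts outputs her own preferred outcome.

Completeness follows by adding the four errors. For soundness, regard the cheater, the cheater's device and the server together as Eve, and apply Corollary 6.1. ∎

## References

1. T. Metger, O. Fawzi, D. Sutter, R. Renner. Generalised entropy accumulation. arXiv:2203.04989.
2. F. Dupuis, O. Fawzi, R. Renner. Entropy accumulation. *Commun. Math. Phys.*, 2020.
3. C. Miller, Y. Shi. Randomness in nonlocal games between mistrustful players. arXiv:1706.04984.
4. B. Reichardt, F. Unger, U. Vazirani. Classical command of quantum systems. *Nature*, 2013.
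5. A. Gheorghiu, E. Kashefi, P. Wallden. Robustness and device independence of verifiable blind quantum computing. *New J. Phys.*, 2015.
6. M. Hajdušek, C. Pérez-Delgado, J. Fitzsimons. Device-independent verifiable blind quantum computation. arXiv:1502.02563.
7. A. Gheorghiu, T. Metger, A. Poremba. Quantum cryptography with classical communication: parallel remote state preparation for copy-protection, verification, and more. ICALP 2023.
8. A. Arqand, S. Kundu, E. Y.-Z. Tan. Flexible rigidity: compiling generic trusted-preparation protocols into sequential device-independent protocols. arXiv:2610.00444.
9. R. Batra, Z. Chen, R. Jain, Y. Zhang. Robust and leakage-resilient device-independent oblivious transfer in MiniQCrypt. arXiv:2610.01421.
10. D. Unruh. Random oracles and auxiliary input. CRYPTO 2007.
11. R. König, R. Renner. Sampling of min-entropy relative to quantum knowledge. *IEEE Trans. Inf. Theory*, 2011.
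12. M. Sandfuchs, R. Renner. Device-independent quantum key distribution secure against memory effects. arXiv:2612.45487.
13. R. Renner. Symmetry of large physical systems implies independence of subsystems. *Nature Physics*, 2007.
14. N. Bouman, S. Fehr. Sampling in a quantum population, and applications. CRYPTO 2010.
15. V. Dunjko, E. Kashefi, A. Leverrier. Blind quantum computing with weak coherent pulses. *Phys. Rev. Lett.*, 2012.
16. T. Kapourniotis, D. Leichtle, L. Music, H. Ollivier. Plugging leaks in fault-tolerant quantum computation and verification. arXiv:2510.03227.
17. P. Shor, J. Preskill. Simple proof of security of the BB84 quantum key distribution protocol. *Phys. Rev. Lett.*, 2000.
18. T. Morimae, K. Fujii. Blind quantum computation protocol in which Alice only makes measurements. *Phys. Rev. A*, 2013.
19. A. Broadbent, G. Gutoski, D. Stebila. Quantum one-time programs. CRYPTO 2013.
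20. J. Fitzsimons, E. Kashefi. Unconditionally verifiable blind quantum computation. *Phys. Rev. A*, 2017.
21. Y. Takeuchi, T. Morimae, M. Hayashi. Quantum computational universality of hypergraph states with Pauli-X and Z basis measurements. *Sci. Rep.*, 2019.
22. C. Mochon. Quantum weak coin flipping with arbitrarily small bias. arXiv:0711.4114.
23. D. Aharonov, A. Chailloux, M. Ganz, I. Kerenidis, L. Magnin. A simpler proof of the existence of quantum weak coin flipping with arbitrarily small bias. *SIAM J. Comput.*, 2016.
24. J. Silman, A. Chailloux, N. Aharon, I. Kerenidis, S. Pironio, S. Massar. Fully distrustful quantum bit commitment and coin flipping. *Phys. Rev. Lett.*, 2011.
25. A. S. Arora, J. Sikora, T. Van Himbeeck. Improving device-independent weak coin flipping protocols. Preprint, 2024.
26. How to analyse stateful device independent adversaries: improved coin flipping and oblivious transfer protocols. arXiv:2612.22955.
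27. N. Higham. *Functions of Matrices*. SIAM, 2008.
28. A. Kitaev. Quantum computations: algorithms and error correction. *Russian Math. Surveys*, 1997.
29. G. Bowen, S. Bose. Teleportation as a depolarizing quantum channel, relative entropy, and classical capacity. *Phys. Rev. Lett.*, 2001.
30. A. Chailloux, I. Kerenidis. Optimal quantum strong coin flipping. FOCS 2009.
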